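\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{A Direct Proof of the Local Regret Bound for\\ Dynamically-Tuned Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the analysis of DtACI, the procedure of Gibbs and Cand\`es for calibrating prediction sets on a data stream with arbitrary distribution shifts. Their main theorem bounds its regret against a moving target on every time interval. The existing proof combines a regret theorem for expert aggregation with an imported regret theorem for gradient descent. Here we replace both by a single one-step inequality, obtained by taking the logarithm of one update rule and squaring the other. The complete proof takes less than a page and cites no result. It also gives a stronger statement: a factor $(1+\gamma_{\max})^2$ disappears, the second-moment term is halved, and the largest step-size $\gamma_{\max}$ need not exceed one. We give a shorter proof and a sharper form of their long-term coverage theorem as well.
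\end{abstract}

\section{Introduction}

Suppose that pairs $(X_1,Y_1),(X_2,Y_2),\dots$ arrive one at a time, and that before seeing $Y_t$ we must report a set intended to contain it with probability $1-\alpha$. For exchangeable data, conformal inference produces such a set from any predictive model \citep{Vovk2005}. When the distribution drifts, the nominal level that yields the desired coverage drifts too, and it has to be learned from the stream.

Adaptive conformal inference (ACI) learns this level by gradient steps \citep{GC2021}. A good step-size depends on the unknown speed of the drift. To deal with this, \citet{GC2024} introduced dynamically-tuned ACI (DtACI), which runs several step-sizes side by side and weights them by their recent performance. Their main theorem states that, on every time interval, DtACI does nearly as well in pinball loss as any slowly varying sequence of levels.

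The proof of that theorem follows the two layers of the algorithm. One lemma compares DtACI with each copy of ACI over the whole interval. A second compares each copy with the target sequence, and is obtained by citing a general theorem of online convex optimization.

In this article, we prove the theorem directly from the update rules. We follow one copy of ACI and record one number, which is large when that copy has little weight or is far from the target. Up to explicit error terms, the regret at each step is at most the decrease in this number, and summing gives the theorem. Section~\ref{sec:methods} describes the method and the earlier proofs, and Section~\ref{sec:theory} states the results. The main proof is in Appendix~\ref{app:main}.

\section{Methodology}\label{sec:methods}

\subsection{Adaptive conformal inference}

Fix $\alpha\in(0,1)$. At time $t$ we have prediction sets $\hat C_t(\theta)$ that shrink as the nominal miscoverage level $\theta$ grows, with $\hat C_t(\theta)=\mathbb R$ for $\theta\le0$ and $\hat C_t(\theta)=\emptyset$ for $\theta\ge1$. Put
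\[
\beta_t:=\sup\{\theta:Y_t\in\hat C_t(\theta)\}\in[0,1].
\]
Levels below $\beta_t$ cover $Y_t$, levels above it do not, and either may happen at $\beta_t$ itself. A level is scored by the pinball loss
\[
\ell(\beta_t,\theta):=\max\{\alpha(\beta_t-\theta),\,(\alpha-1)(\beta_t-\theta)\}\ge0 .
\]

Given step-sizes $0<\gamma_1\le\dots\le\gamma_k$, the $i$th copy of ACI, called expert $i$, starts at $\alpha_1^i\in[0,1]$ and follows the rule
\begin{equation}\label{eq:aci}
\alpha_{t+1}^i=\alpha_t^i+\gamma_i g_t^i,\qquad g_t^i:=\alpha-\mathbf 1\{Y_t\notin\hat C_t(\alpha_t^i)\}.
\end{equation}
Write $\ell_t^i:=\ell(\beta_t,\alpha_t^i)$. The maximum defining this loss is attained by the coefficient $g_t^i$, including when $\alpha_t^i=\beta_t$. Thus $\ell_t^i=g_t^i(\beta_t-\alpha_t^i)$, while $\ell(\beta_t,u)\ge g_t^i(\beta_t-u)$ for every $u$. Subtracting,
\begin{equation}\label{eq:linear}
\ell_t^i-\ell(\beta_t,u)\le g_t^i(u-\alpha_t^i).
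\end{equation}
An expert moves up only from a level at most $1$ and down only from a level at least $0$, and each move has size at most $\gamma_i$. Hence, as observed by \citet{GC2021},
\begin{equation}\label{eq:range}
-\gamma_i\le\alpha_t^i\le1+\gamma_i\qquad\text{for all }t.
\end{equation}

\subsection{Dynamically-tuned adaptive conformal inference}

DtACI has two further parameters, $\eta>0$ and $\sigma\in(0,1)$. At time $t$ it uses a fresh random draw to output $\alpha_t=\alpha_t^i$ with probability $p_t^i$. These probabilities start at $p_1^i=1/k$ and follow the fixed-share rule of \citet{HW1998},
\begin{equation}\label{eq:weights}
p_{t+1}^i=(1-\sigma)\frac{p_t^ie^{-\eta\ell_t^i}}{Z_t}+\frac{\sigma}{k},
\qquad Z_t:=\sum_{j=1}^kp_t^je^{-\eta\ell_t^j}.
\end{equation}
This is Algorithm~1 of \citet{GC2024}, with the weights divided by their sum.

As in that paper, the data are an arbitrary fixed sequence and $\E$ averages only over the draws. We abbreviate $L_t:=\ell(\beta_t,\alpha_t)$ and $\err_t:=\mathbf 1\{Y_t\notin\hat C_t(\alpha_t)\}$. Note that $Z_t=\E[e^{-\eta L_t}]\le1$ and $\sigma/k\le p_t^i\le1$.

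\subsection{Comparison to existing proofs}

The only earlier proof of the regret theorem known to us is that of \citet{GC2024}. Later work, such as \citet{CD2026}, quotes the result. The proof rests on two lemmas. The first, adapted from \citet{Gradu2023}, bounds the growth of the total unnormalized weight across an interval from above and from below, and compares the two bounds. The second applies Theorem~10.1 of \citet{Hazan2019}, a form of the dynamic regret theorem of \citet{Zinkevich2003}. In Zinkevich's argument the one-step bounds do not telescope, because the target moves, and their sum has to be expanded and regrouped by parts.

The closest alternative treatment of the first lemma is that of \citet{CGLS2012}, who work with logarithms of normalized weights; see also \citet{Adamskiy2016}. Using it in the DtACI proof requires replacing their Hoeffding bound by a second-moment bound, and leaves the second lemma to be proved. Related two-layer algorithms are likewise analyzed through a separate regret bound for each layer \citep{HallWillett2013,Zhang2018}.

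Our proof has no unnormalized weights, no regrouping of sums and no intermediate regret theorem. Its ingredients are classical. The logarithm of a weight is the potential used in the fixed-share analyses just cited. Distance to a moving target is the potential of \citet{HW2001} and \citet{Zinkevich2003}. A geometric grid of step-sizes was used for dynamic regret by \citet{Zhang2018}. What we contribute is a shorter route through these ideas, along with the sharper bounds it yields. We combine the two potentials before summing, and we account for the gradient step and the motion of the target together by squaring one identity. The whole argument then takes place within a single time step, apart from one telescoping sum at the end.

\section{Regret and coverage of DtACI}\label{sec:theory}

We first state the regret bound and check that it contains the theorem of Gibbs and Cand\`es. We then turn to long-term coverage and to the deterministic version of the method. The Appendix contains the proofs of both theorems.

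\subsection{Dynamic regret}\label{sec:regret}

Let $I=[r,s]$ be an interval of $n=s-r+1$ time steps, and let $\alpha_r^*,\dots,\alpha_s^*\in[0,1]$ be any target levels. We measure their variation by
\[
V:=\sum_{t=r+1}^s|\alpha_t^*-\alpha_{t-1}^*|,\qquad \rho:=\sqrt{\frac{V+1}{n}}.
\]
Since $V\le n-1$, we always have $\rho\le1$.

\begin{theorem}\label{thm:main}
Suppose that $\sigma\le1/2$, that $\gamma_{i+1}\le2\gamma_i$ for $1\le i<k$, and that $\gamma_k\ge\rho$. Then
\begin{equation}\label{eq:main}
\frac1n\sum_{t=r}^s\bigl(\E[L_t]-\ell(\beta_t,\alpha_t^*)\bigr)
\le\frac{\log(k/\sigma)+2\sigma n}{\eta n}
+\frac{\eta}{2n}\sum_{t=r}^s\E[L_t^2]
+4\max\{\rho,\gamma_1\}.
\end{equation}
\end{theorem}

The main theorem of \citet{GC2024}, Theorem~3.1 in the arXiv version, is \eqref{eq:main} with $\eta/n$ in place of $\eta/(2n)$ and $4(1+\gamma_k)^2$ in place of $4$. It assumes $\gamma_k\ge\sqrt{1+1/n}$, which implies $\gamma_k\ge\rho$ for every target sequence. Theorem~\ref{thm:main} therefore contains it in full.\footnote{We make explicit two conventions that their proof also uses: the experts start in $[0,1]$, and the ratio condition applies to every consecutive pair of step-sizes.}

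The weaker hypothesis is of some practical use. The experiments of Gibbs and Cand\`es use the grid $0.001,0.002,\dots,0.128$, which does not meet their condition on $\gamma_k$. Theorem~\ref{thm:main} applies to this grid whenever $\rho\le0.128$. For larger $\rho$, \eqref{eq:range} gives $L_t\le1.128<9\rho$. So for this grid, \eqref{eq:main} holds for all targets with $9$ in place of $4$.

\subsection{Long-term coverage}\label{sec:coverage}

The second theorem of \citet{GC2024} concerns the frequency of miscoverage when $\eta$ and $\sigma$ change over time. It also follows from summing a one-step relation. No condition on the spacing of the step-sizes is needed.

\begin{theorem}\label{thm:coverage}
Suppose that update \eqref{eq:weights} at time $t$ uses values $\eta_t\ge0$ and $\sigma_t\in[0,1]$ that do not depend on the random draws. Then, on every interval $[r,s]$ of length $n$,
\[
\left|\frac1n\sum_{t=r}^s\E[\err_t]-\alpha\right|
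\le\frac{1+2\gamma_1}{n\gamma_1}\left(1+\sum_{t=r}^s\bigl(\sigma_t+\eta_t\E[L_t]\bigr)\right).
\]
If $\eta_t\to0$ and $\sigma_t\to0$, then $T^{-1}\sum_{t=1}^T\err_t\to\alpha$ almost surely.
\end{theorem}

For the interval $[1,T]$, the bound of Gibbs and Cand\`es is
\[
\frac{1}{T\gamma_1}\left(1+2\gamma_k+2(1+\gamma_k)\sum_{t=1}^T\sigma_t+(1+2\gamma_k)^2\sum_{t=1}^T\eta_te^{\eta_t(1+2\gamma_k)}\right).
\]
Because $L_t\le1+\gamma_k$, each term of our bound is at most the corresponding term of theirs.

We keep their idea of telescoping a weighted average of the rescaled experts. The saving comes in bounding the movement of the weights, which they do through pairwise differences of exponentials and the mean value theorem. A probability vector gains exactly as much mass as it loses, so it suffices to bound the mass lost, and that bound can be read off \eqref{eq:weights}.

\subsection{The deterministic version}

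Algorithm~2 of \citet{GC2024} outputs the mean $\bar\alpha_t:=\sum_ip_t^i\alpha_t^i$ instead of a random level. Their argument for transferring the regret bound applies unchanged.

\begin{corollary}
Theorem~\ref{thm:main} remains true with $\ell(\beta_t,\bar\alpha_t)$ in place of $\E[L_t]$ on the left of \eqref{eq:main}.
\end{corollary}
\begin{proof}
The loss is convex in the level, so $\ell(\beta_t,\bar\alpha_t)\le\E[L_t]$.
\end{proof}

\newpage
\appendix

\section{Appendix}

\subsection{Proofs for Section \ref{sec:regret}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $i$ be the first index with $\gamma_i\ge\rho$ and write $\gamma:=\gamma_i$. By the spacing of the grid, $\rho\le\gamma\le2\max\{\rho,\gamma_1\}$. Set $\alpha_{s+1}^*:=\alpha_s^*$ and
\[
d_t:=\alpha_t^*-\alpha_t^i,\qquad
\delta_t:=\alpha_{t+1}^*-\alpha_t^*,\qquad
\Phi_t:=\frac1\eta\log\frac1{p_t^i}+\frac{d_t^2}{2\gamma}\ge0 .
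\]
By \eqref{eq:range}, $|d_t|\le1+\gamma$.

Fix $t\in I$. Dropping $\sigma/k$ from \eqref{eq:weights} and taking logarithms gives
\begin{equation}\label{eq:log}
\log\frac{p_t^i}{p_{t+1}^i}-\eta\ell_t^i
\le\log\frac{Z_t}{1-\sigma}
\le Z_t-1+2\sigma
\le-\eta\E[L_t]+\frac{\eta^2}{2}\E[L_t^2]+2\sigma .
\end{equation}
The second inequality uses $\log y\le y-1$ and $Z_t/(1-\sigma)\le Z_t+2\sigma$, which holds as $Z_t\le1$ and $\sigma\le1/2$. The third uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

By \eqref{eq:aci}, $d_t-\gamma g_t^i=d_{t+1}-\delta_t$, since both sides equal $\alpha_t^*-\alpha_{t+1}^i$. Square this identity, and use $|g_t^i|\le1$ and $\delta_t^2\ge0$. Together with \eqref{eq:linear}, this gives
\begin{equation}\label{eq:square}
2\gamma\bigl(\ell_t^i-\ell(\beta_t,\alpha_t^*)\bigr)
\le2\gamma g_t^id_t
\le d_t^2-d_{t+1}^2+\gamma^2+2(1+\gamma)|\delta_t| .
\end{equation}

Divide \eqref{eq:log} by $\eta$ and \eqref{eq:square} by $2\gamma$, and add. The expert's loss cancels, leaving
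\[
\E[L_t]-\ell(\beta_t,\alpha_t^*)
\le\Phi_t-\Phi_{t+1}+\frac{2\sigma}{\eta}+\frac\eta2\E[L_t^2]+\frac\gamma2+\frac{1+\gamma}{\gamma}|\delta_t| .
\]
Now average over $t\in I$, using $\Phi_r-\Phi_{s+1}\le\log(k/\sigma)/\eta+(1+\gamma)^2/(2\gamma)$. We obtain the first two terms on the right of \eqref{eq:main}, plus
\[
\frac{(1+\gamma)^2}{2\gamma n}+\frac{1+\gamma}{\gamma}\cdot\frac Vn+\frac\gamma2
\;\le\;\frac{1+\gamma}{\gamma}\rho^2+\gamma
\;\le\;2\rho+\gamma
\;\le\;4\max\{\rho,\gamma_1\}.
\]
Here the first inequality uses $(1+\gamma)^2\le2(1+\gamma)+\gamma^2$, and the second uses $\rho\le\min\{1,\gamma\}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:coverage}}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
Since $Z_t\le1$, rule \eqref{eq:weights} gives
\[
p_{t+1}^i\ge(1-\sigma_t)e^{-\eta_t\ell_t^i}p_t^i\ge(1-\sigma_t-\eta_t\ell_t^i)p_t^i .
\]
The vectors $p_t$ and $p_{t+1}$ both sum to one, so
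\[
\|p_t-p_{t+1}\|_1=2\sum_{i=1}^k\max\{p_t^i-p_{t+1}^i,0\}\le2\bigl(\sigma_t+\eta_t\E[L_t]\bigr).
\]
Put $y_t^i:=(\alpha_t^i-1/2)/\gamma_i$. Then $y_{t+1}^i-y_t^i=g_t^i$ by \eqref{eq:aci}, and $|y_t^i|\le B:=1+1/(2\gamma_1)$ by \eqref{eq:range}. Hence
\[
\alpha-\E[\err_t]=\langle p_t,y_{t+1}-y_t\rangle
=\langle p_{t+1},y_{t+1}\rangle-\langle p_t,y_t\rangle+\langle p_t-p_{t+1},y_{t+1}\rangle .
\]
Sum over $t\in[r,s]$. The first two terms telescope to a number of absolute value at most $2B$, and the last term at time $t$ has absolute value at most $2B(\sigma_t+\eta_t\E[L_t])$. As $2B=(1+2\gamma_1)/\gamma_1$, dividing by $n$ proves the bound.

If $\eta_t,\sigma_t\to0$, the bound on $[1,T]$ tends to zero, because $L_t\le1+\gamma_k$. For fixed data the variables $\err_t$ are independent and bounded, so the strong law of large numbers gives $T^{-1}\sum_{t=1}^T(\err_t-\E[\err_t])\to0$ almost surely. The last claim follows.
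\end{proof}

\end{document}
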